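\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[margin=3.0cm,a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1 | #2 \rangle}
\newcommand{\proj}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\fnorm}[1]{\| #1 \|_{\mathrm{F}}}
\newcommand{\opnorm}[1]{\| #1 \|_{\mathrm{op}}}

\title{The suboptimality ratio of projective measurements\\ for correlated quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

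\begin{document}
\maketitle

\begin{abstract}
The Procrustes problem for a rank-one Projective Measurement (PM) amounts to maximizing the probability that two independent quantum systems give the same outcome.
We consider instead $m\geq 2$ systems in an arbitrary joint state, each supported in the same $r$-dimensional subspace of an $n$-dimensional complex space, and ask how much is lost if their common PM must be aligned with this subspace.
We show that the suboptimality ratio is less than $m^2/(m^2-1)$, and that it equals one if $r<m^2$.
For $r\geq 36m^2$, its worst-case value exceeds one by $\min\{(n-r)/r,\,m^{-2}\}$ up to universal constant factors, and separable states attain this order.
For product states the ratio is exactly one for every $m$, which for $m=2$ confirms a conjecture of Senen-Cerda.
If each system may use its own PM, the worst-case excess over all dimensions has order $m^{-1}$ rather than $m^{-2}$.
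The upper bounds come from deleting one outcome along an analytic family of contractions and applying a Schwarz--Pick inequality.
\end{abstract}

\section{Introduction}

An instrument can often address only a few levels of a quantum system.
If the states of interest already occupy these levels, one may hope that the remaining levels are of no use.
Senen-Cerda \cite{senen} studied this question for a Procrustes problem.
There, a Projective Measurement (PM) $\cP=(P_1,\ldots,P_n)$ with rank-one projectors is applied to a state $\rho$, and the outcome state should be close on average to a target $\tau$.
The problem is equivalent to maximizing
\begin{equation}
\sum_{i=1}^n \Tr[\tau P_i\rho P_i]=\sum_{i=1}^n\Tr\bigl[(\rho\otimes\tau)(P_i\otimes P_i)\bigr].
\label{eq:two}
\end{equation}
Suppose that $\rho$ and $\tau$ are supported in an $r$-dimensional subspace $\cS$ of the $n$-dimensional space $\cH$.
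It is shown in \cite{senen} that PMs aligned with $\cS$ lose at most a factor $c\log(r)^4$.
A constant bound is conjectured there, and simulations point to the value one.

The right-hand side of \eqref{eq:two} is the probability that two independent systems agree when both are measured with $\cP$.
In this paper we ask what role independence plays.
\emph{Can empty levels help correlated systems to agree, and how does the benefit depend on the number of systems?}
The question arises within the Procrustes problem itself: if the pair $(\rho,\tau)$ is random and the measurement has to be fixed in advance, then $\rho\otimes\tau$ is replaced by the correlated state $\mathbb{E}[\rho\otimes\tau]$.

Let $P(\cH)$ and $P(\cS)$ be the sets of rank-one PMs of the two spaces.
For $m\geq2$, we define $K^{(m)}_{n,r}$ as the least constant such that every state $\omega$ on $\cS^{\otimes m}$, entangled or not, satisfies
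\begin{equation}
\max_{\cP\in P(\cH)}\sum_{i=1}^n\Tr\bigl[\omega P_i^{\otimes m}\bigr]
\leq K^{(m)}_{n,r}\max_{\cQ\in P(\cS)}\sum_{i=1}^r\Tr\bigl[\omega Q_i^{\otimes m}\bigr].
\label{eq:defK}
\end{equation}
Our main result determines the order of $K^{(m)}_{n,r}-1$.
It vanishes for $r<m^2$, while for $n\geq r\geq36m^2$,
\begin{equation}
\frac1{144}\min\Bigl\{\frac{n-r}{r},\frac1{m^2}\Bigr\}
\leq K^{(m)}_{n,r}-1\leq
\min\Bigl\{\frac{n-r}{r},\frac1{m^2-1}\Bigr\}.
\label{eq:main}
\end{equation}
The upper bound holds for all $n\geq r$.
Thus empty levels can help, but never by more than a factor $4/3$, and their benefit decreases quadratically with the number of systems.
The lower bound uses only separable states.
Some correlation is necessary: we prove that aligned PMs are exactly optimal for product states of any number of systems, and even for mixtures of at most $m/2$ product states.
The case $m=2$ is the conjecture of \cite{senen}, with constant one.
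We also show that the exponent in \eqref{eq:main} depends on the measurement being shared.
With a separate PM for each system, the largest excess has order $m^{-1}$.

All our upper bounds rest on one construction.
The compression of a PM to $\cS$ is a Parseval frame $v_1,\ldots,v_n$, and each vector contributes a term $f(v_j)$ to the objective.
If $n>r$, there is a relation $\sum_iw_iv_i=0$ with $\|w\|=1$.
We delete $v_j$ and use this relation to distribute it over the other vectors, in a way that depends analytically on a point of the unit disc.
The deletion costs $f(v_j)$.
At an optimal frame, a Schwarz--Pick inequality shows that some point of the disc recovers at least $m|w_j|f(v_j)$.
If no outcome can be spared, it follows that $|w_j|<1/m$ for every $j$ and every such relation.
This leaves room for fewer than $n/m^2$ independent relations.

\subsection{Related Literature}

The objective \eqref{eq:two} comes from quantum control by nonselective measurements \cite{pechen}.
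For two pure states, aligned PMs are known to be optimal \cite{wang}.
The closest work to ours is \cite{senen}, from which we take the suboptimality ratio and the passage to Parseval frames.
Our Lemma~\ref{lem:contraction} extends its Proposition~2, which removes a weight matrix from a PM by complex interpolation.
We do not use its Gaussian randomization or its equipartitions of frames.

Hall, Andersson and Brougham \cite{hall} study the maximal coincidence rate of a bipartite state under two separately chosen rank-one Positive Operator-Valued Measures (POVMs).
This is the case $m=2$ of the variant in Section~\ref{sec:separate-def}.
As we recall it, they also conjecture that outcomes beyond the local dimension are never needed.
Theorem~\ref{thm:separate} shows that such outcomes are needed for a separable state on $\C^5\otimes\C^5$.

Kotowski and Oszmaniec \cite{kotowski} use the solution of the Kadison--Singer problem to simulate any POVM on $\C^r$, with success probability $1/8$, by measurements with at most $r+1$ outcomes.
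They do not consider \eqref{eq:defK}.
Combined with Lemma~\ref{lem:contraction} and Jensen's inequality, however, their result gives $K^{(m)}_{n,r}=O(8^m)$.
This is the best dimension-free bound that we can extract from earlier work.
It grows exponentially in $m$, whereas the true ratio tends to one.

Exact optimality of PMs among POVMs is known for measured R\'enyi divergences \cite{berta} and for the accessible information of two states; see \cite{salazar,wwhc} and the references there.
In those problems each term is homogeneous of degree one in its measurement operator.
Our terms have degree $m$, and the proof makes essential use of $m\geq2$.
For a pure state $\omega$, our maximization is the approximation of a tensor by sums $\sum_i\lambda_iu_i^{\otimes m}$ with orthonormal $u_i$.
See \cite{mickelin} for such approximations and \cite{oeding} for decompositions into frames.
In that language, \eqref{eq:main} bounds the effect of padding a tensor with zeros.

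Two of our tools are classical.
The family in Lemma~\ref{lem:feedback} is the transfer function of a contractive linear system \cite{agler}, and Lemma~\ref{lem:pick} is the Schwarz--Pick inequality for maps into a ball \cite[Chapter~8]{rudin}.
We include their short proofs.

\section{Preliminaries}

All Hilbert spaces are complex and finite-dimensional, and $\ip{\cdot}{\cdot}$ is linear in its second argument.
We write $\fnorm{\cdot}$ and $\opnorm{\cdot}$ for the Frobenius and operator norms, and call $V$ a \emph{contraction} if $\opnorm{V}\leq1$.
The set of density matrices on $\cH$ is $D(\cH)$.
A PM is a tuple $(\proj{u_1},\ldots,\proj{u_n})$, where $u_1,\ldots,u_n$ is an Orthonormal Basis (ONB) of $\cH$.
Throughout, $m\geq2$ is an integer, $\cS\subseteq\cH$ has dimension $r\geq1$, and $\Pi_\cS$ is the orthogonal projector onto $\cS$.

\subsection{The agreement probability}

We regard $D(\cS^{\otimes m})$ as a subset of $D(\cH^{\otimes m})$.
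A \emph{product state} has the form $\rho_1\otimes\cdots\otimes\rho_m$ with $\rho_k\in D(\cS)$, and a \emph{separable state} is a mixture of product states.
If $m$ systems in the state $\omega\in D(\cS^{\otimes m})$ are each measured with $\cP\in P(\cH)$, all outcomes coincide with probability
\[
A_\omega(\cP)=\sum_{i=1}^n\Tr\bigl[\omega P_i^{\otimes m}\bigr].
\]
In the Procrustes problem the outcome state $X$ equals $P_i$ with probability $\Tr[\rho P_i]$, so that
\begin{equation}
\mathbb{E}\bigl[\fnorm{\tau-X}^2\bigr]=1+\Tr[\tau^2]-2A_{\rho\otimes\tau}(\cP).
\label{eq:procrustes}
\end{equation}

The maximum of $A_\omega$ over $P(\cH)$ depends on the ambient space only through its dimension.
We denote it by $\Phi_n(\omega)$, or simply $\Phi_n$.
A PM is \emph{aligned} with $\cS$ if $r$ of its projectors form a PM of $\cS$.
The best aligned PM has value $\Phi_r$.
Hence $K^{(m)}_{n,r}$ is the least constant with $\Phi_n(\omega)\leq K^{(m)}_{n,r}\Phi_r(\omega)$ for all $\omega\in D(\cS^{\otimes m})$.

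\subsection{Separate measurements}
\label{sec:separate-def}

If system $k$ has its own PM $\cP^k=(P^k_1,\ldots,P^k_n)$, the optimum is
\[
\Psi_n(\omega)=\max_{\cP^1,\ldots,\cP^m\in P(\cH)}\sum_{i=1}^n\Tr\bigl[\omega\,(P_i^1\otimes\cdots\otimes P_i^m)\bigr].
\]
We let $\widetilde K^{(m)}_{n,r}$ be the least constant with $\Psi_n(\omega)\leq\widetilde K^{(m)}_{n,r}\Psi_r(\omega)$ for all $\omega\in D(\cS^{\otimes m})$.

\section{Suboptimality ratio for correlated systems}

Our first result says that some optimal measurement is almost aligned with $\cS$.
It is proved in Section~\ref{sec:upper}.

\begin{theorem}
\label{thm:upper}
Let $m\geq2$, $n\geq r$, and $s=\min\{n-r,\lfloor(r-1)/(m^2-1)\rfloor\}$.
For every $\omega\in D(\cS^{\otimes m})$, there is a maximizer $\cP\in P(\cH)$ of $A_\omega$ in which at most $r+s$ projectors have $\Tr[P_i\Pi_\cS]\neq0$, and each of these has $\Tr[P_i\Pi_\cS]>1-m^{-2}$.
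Moreover,
\[
K^{(m)}_{n,r}\leq1+\frac sr<\frac{m^2}{m^2-1}.
\]
In particular, $K^{(m)}_{n,r}=1$ whenever $r<m^2$.
\end{theorem}

The small misalignment allowed by Theorem~\ref{thm:upper} can be necessary, as we show in Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:lower}
Let $m\geq2$, and let $L$ be an integer with $1\leq L\leq\min\{n-r,\,r/(36m^2)\}$.
There is a state $\omega\in D(\cS^{\otimes m})$, which is a mixture of $r+L$ states of the form $\proj{\phi}^{\otimes m}$, such that
\[
\frac{\Phi_n(\omega)}{\Phi_r(\omega)}\geq1+\frac Lr\Bigl(1-3m\sqrt{L/r}\Bigr)\geq1+\frac{L}{2r}.
\]
\end{theorem}

For $n>r\geq36m^2$, take $L=\min\{n-r,\lfloor r/(36m^2)\rfloor\}$.
Since $\lfloor x\rfloor\geq x/2$ for $x\geq1$, the two theorems give \eqref{eq:main}.
The choice $r=36m^2$ and $L=1$ gives
\[
1+\frac1{72m^2}\leq\sup_{n\geq r}K^{(m)}_{n,r}\leq1+\frac1{m^2-1}.
\]
When there are few empty levels, the leading constants also match: if $n>r$ and $m^2(n-r)/r\to0$, then $K^{(m)}_{n,r}-1\sim(n-r)/r$.

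The next result, proved in Section~\ref{sec:product}, shows that the gain is an effect of correlation.

\begin{theorem}
\label{thm:product}
Let $m\geq2$, and let $\omega\in D(\cS^{\otimes m})$ be a mixture of at most $m/2$ product states.
Then $\Phi_n(\omega)=\Phi_r(\omega)$ for every $n\geq r$.
In particular, this holds for every product state.
\end{theorem}

For $m=2$, these results have the following meaning for the Procrustes problem.

\begin{corollary}
For fixed $\rho,\tau\in D(\cS)$, the minimum of $\mathbb{E}[\fnorm{\tau-X}^2]$ over $P(\cH)$ is attained by a PM aligned with $\cS$.
If $n>r\geq144$, there is a random pure state $\rho=\tau\in D(\cS)$ for which no aligned PM minimizes the average of this quantity, when the PM is chosen before the state is drawn.
\end{corollary}
\begin{proof}
Use \eqref{eq:procrustes} with Theorem~\ref{thm:product}, and with Theorem~\ref{thm:lower} for $L=1$, respectively.
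\end{proof}

Since Theorem~\ref{thm:upper} covers entangled states, it also yields an operator inequality.

\begin{corollary}
Let $m\geq2$, and let $v_1,\ldots,v_n\in\cS$ satisfy $\sum_i\proj{v_i}=\id_\cS$.
There is a random ONB $u_1,\ldots,u_r$ of $\cS$ such that, in the positive semidefinite order,
\[
\sum_{i=1}^n\proj{v_i}^{\otimes m}\leq\frac{m^2}{m^2-1}\,\mathbb{E}\Bigl[\sum_{j=1}^r\proj{u_j}^{\otimes m}\Bigr].
\]
\end{corollary}
\begin{proof}
Let $T$ be the left-hand side, and let $\mathcal{C}$ be the convex hull of $\{\sum_jQ_j^{\otimes m}:\cQ\in P(\cS)\}$, which is compact.
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:contraction} below,
\[
\min_{\omega\in D(\cS^{\otimes m})}\ \max_{C\in\mathcal{C}}\ \Tr\Bigl[\omega\Bigl(\frac{m^2}{m^2-1}C-T\Bigr)\Bigr]\geq0.
\]
Von Neumann's minimax theorem gives a single $C\in\mathcal{C}$ that works for all $\omega$.
\end{proof}

Finally, separate measurements change the order of the excess. The proof is in Section~\ref{sec:separate}.

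\begin{theorem}
\label{thm:separate}
For all $m\geq2$ and $n\geq r$, we have $\widetilde K^{(m)}_{n,r}\leq m/(m-1)$.
On the other hand,
\[
\widetilde K^{(2)}_{6,5}>1\qquad\text{and}\qquad\widetilde K^{(m)}_{3m,\,3m-1}\geq1+\frac1{15m}\quad\text{for }m\geq3,
\]
and both lower bounds are witnessed by separable states.
\end{theorem}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

The proof has four steps, which occupy Sections~\ref{sec:contraction}--\ref{sec:combine}.
\begin{itemize}
\item[(i)] \emph{Reduction to contractions.} We express $\Phi_l$ as a maximum over contractions with $l$ columns.
\item[(ii)] \emph{Deleting an outcome.} A relation among the columns gives an analytic family of contractions with $l-1$ columns.
\item[(iii)] \emph{A Schwarz--Pick bound.} If $\Phi_l>\Phi_{l-1}$, this family constrains every relation among the columns of a maximizer.
\item[(iv)] \emph{Combining all steps.} We count the relations and then keep the best $r$ columns.
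\end{itemize}

\subsection{Reduction to contractions}
\label{sec:contraction}

Fix $\omega\in D(\cS^{\otimes m})$ and any linear map $W$ from $\cS^{\otimes m}$ to a Hilbert space with $W^\dagger W=\omega$.
For $v,z\in\cS$, let
\[
F(v)=Wv^{\otimes m},\qquad f(v)=\|F(v)\|^2,\qquad F'(v)z=\frac{\mathrm{d}}{\mathrm{d}t}F(v+tz)\Big|_{t=0}.
\]
The map $z\mapsto F'(v)z$ is complex linear, and homogeneity gives
\begin{equation}
F'(v)v=mF(v).
\label{eq:euler}
\end{equation}
For $V:\C^l\to\cS$ with columns $v_1,\ldots,v_l$, put $J(V)=\sum_if(v_i)$.

\begin{lemma}
\label{lem:contraction}
For $l\geq r$, the maximum of $J$ over contractions $V:\C^l\to\cS$ equals $\Phi_l$, and it is attained at some $V$ with $VV^\dagger=\id_\cS$.
Consequently,
\begin{equation}
\Phi_l\leq\Phi_{l+1}\qquad\text{and}\qquad\Phi_l\leq\frac lr\,\Phi_r.
\label{eq:trivial}
\end{equation}
\end{lemma}
\begin{proof}
Let $\cP$ correspond to an ONB $u_1,\ldots,u_l$ of a space containing $\cS$.
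The columns $v_i=\Pi_\cS u_i$ satisfy $VV^\dagger=\id_\cS$ and $A_\omega(\cP)=J(V)$.
Every $V$ with $VV^\dagger=\id_\cS$ arises in this way, since its rows can be completed to a unitary matrix.

Now let $V=\sum_{a=1}^r\sigma_a|x_a\rangle\!\langle y_a|$ be a singular value decomposition of a contraction.
Regard one $\sigma_a$ as a complex variable.
Then $J$ is a sum of squared moduli of polynomials in $\sigma_a$, so its maximum on the closed unit disc is attained on the circle.
We can therefore replace $\sigma_1,\ldots,\sigma_r$ in turn by numbers of modulus one without decreasing $J$.
The result satisfies $VV^\dagger=\id_\cS$.

Adding a zero column or deleting columns preserves contractions.
The first operation gives the first inequality in \eqref{eq:trivial}.
Keeping the $r$ columns with the largest values of $f$ gives the second.
\end{proof}

We will need one consequence of the first-order optimality conditions.

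\begin{lemma}
\label{lem:stationary}
Let $V$ maximize $J$ over contractions $\C^l\to\cS$, and let $w\in\ker V$.
For every $j\in[l]$,
\[
\sum_{i\neq j}\overline{w_i}\,\ip{F(v_i)}{F'(v_i)v_j}=-m\,\overline{w_j}\,f(v_j).
\]
\end{lemma}
\begin{proof}
Let $N_{ij}=\ip{F(v_i)}{F'(v_i)v_j}$.
For a skew-Hermitian matrix $Y$ and real $t$, the map $V\mathrm{e}^{tY}$ is a contraction. Hence
\[
0=\frac{\mathrm{d}}{\mathrm{d}t}J(V\mathrm{e}^{tY})\Big|_{t=0}=2\Re\sum_{i,j}N_{ij}Y_{ji}=2\Re\Tr[NY].
\]
For $Y=N^\dagger-N$ the right-hand side is $\fnorm{N-N^\dagger}^2$, so $N$ is Hermitian.
Also $(Nw)_i=\ip{F(v_i)}{F'(v_i)Vw}=0$.
Thus $\sum_i\overline{w_i}N_{ij}=0$, and $N_{jj}=mf(v_j)$ by \eqref{eq:euler}.
\end{proof}

\subsection{Deleting an outcome}

\begin{lemma}
\label{lem:feedback}
Let $V:\C^l\to\cS$ be a contraction, let $w\in\ker V$ be a unit vector, and suppose that $v_j\neq0$.
Then $|w_j|<1$, and for every $\zeta\in\C$ with $|\zeta|\leq1$ the vectors
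\begin{equation}
v_i(\zeta)=v_i+\frac{\zeta\,\overline{w_i}}{1-\zeta\,\overline{w_j}}\,v_j,\qquad i\neq j,
\label{eq:feedback}
\end{equation}
are the columns of a contraction $\C^{l-1}\to\cS$.
\end{lemma}
\begin{proof}
If $|w_j|=1$, then $0=Vw=w_jv_j$, which is excluded.
Since $Vw=0$, every $x\in\C^l$ satisfies
\begin{equation}
\|Vx\|^2=\bigl\|V\bigl(x-\ip{w}{x}w\bigr)\bigr\|^2\leq\|x\|^2-|\ip{w}{x}|^2.
\label{eq:defect}
\end{equation}
Given the coordinates $(x_i)_{i\neq j}$, choose
\[
x_j=\frac{\zeta}{1-\zeta\,\overline{w_j}}\sum_{i\neq j}\overline{w_i}x_i.
\]
Then $Vx=\sum_{i\neq j}x_iv_i(\zeta)$ and $x_j=\zeta\ip{w}{x}$.
In particular $|x_j|\leq|\ip{w}{x}|$, so the right-hand side of \eqref{eq:defect} is at most $\sum_{i\neq j}|x_i|^2$.
\end{proof}

\subsection{A Schwarz--Pick bound}

\begin{lemma}
\label{lem:pick}
Let $G$ be a holomorphic map from a neighborhood of the closed unit disc to a Hilbert space.
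Let $\Delta>0$, and suppose that $\|G(\zeta)\|^2<\|G(0)\|^2+\Delta$ whenever $|\zeta|=1$.
Then
\[
\|G'(0)\|^2+\frac{|\ip{G(0)}{G'(0)}|^2}{\Delta}<\Delta.
\]
\end{lemma}
\begin{proof}
Write $G_0=G(0)$ and $G_1=G'(0)$, and let $a\in\C$.
On the unit circle, the Fourier coefficients of $(a+\overline\zeta)G(\zeta)$ of orders $-1$ and $0$ are $G_0$ and $aG_0+G_1$.
The mean of $|a+\overline\zeta|^2$ is $1+|a|^2$.
Bessel's inequality therefore gives
\[
\|G_0\|^2+\|aG_0+G_1\|^2<(1+|a|^2)(\|G_0\|^2+\Delta),
\]
that is, $\|G_1\|^2+2\Re(\overline a\ip{G_0}{G_1})<(1+|a|^2)\Delta$.
Take $a=\ip{G_0}{G_1}/\Delta$.
\end{proof}

The following proposition is the central step for both Theorem~\ref{thm:upper} and Theorem~\ref{thm:product}.

\begin{proposition}
\label{prop:key}
Suppose that $l>r$ and $\Phi_l>\Phi_{l-1}$.
Let $V:\C^l\to\cS$ be a contraction with $J(V)=\Phi_l$.
Then, for every unit vector $w\in\ker V$ and every $j\in[l]$,
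\begin{equation}
\sum_{i=1}^l|w_i|^2\,\|F'(v_i)v_j\|^2<f(v_j).
\label{eq:key}
\end{equation}
In particular, $f(v_j)>0$ and $|w_j|<1/m$.
\end{proposition}
\begin{proof}
Deleting column $j$ shows that $\Phi_l-f(v_j)\leq\Phi_{l-1}$.
Hence $f(v_j)>0$ and $v_j\neq0$.
With the vectors in \eqref{eq:feedback}, define
\[
G(\zeta)=\bigoplus_{i\neq j}F(v_i(\zeta)).
\]
This map is holomorphic near the closed unit disc because $|w_j|<1$.
By Lemmas~\ref{lem:contraction} and~\ref{lem:feedback},
\[
\|G(\zeta)\|^2\leq\Phi_{l-1}<\Phi_l=\|G(0)\|^2+f(v_j)\qquad\text{for }|\zeta|\leq1.
\]
Its derivative at zero is $G'(0)=\bigoplus_{i\neq j}\overline{w_i}F'(v_i)v_j$, so Lemma~\ref{lem:stationary} gives $\ip{G(0)}{G'(0)}=-m\overline{w_j}f(v_j)$.
Lemma~\ref{lem:pick} with $\Delta=f(v_j)$ now yields
\[
\sum_{i\neq j}|w_i|^2\|F'(v_i)v_j\|^2+m^2|w_j|^2f(v_j)<f(v_j).
\]
This implies $|w_j|<1/m$.
By \eqref{eq:euler}, the last term on the left is the term $i=j$ of \eqref{eq:key}.
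\end{proof}

\subsection{Combining all steps}
\label{sec:combine}

Let $l\in\{r,\ldots,n\}$ be the least integer with $\Phi_l=\Phi_n$.
By Lemma~\ref{lem:contraction}, there is $V:\C^l\to\cS$ with $VV^\dagger=\id_\cS$ and $J(V)=\Phi_n$.
The orthogonal projector onto $\ker V$ is $\Lambda=\id-V^\dagger V$.
If $l=r$, then $\Lambda=0$.
If $l>r$, then $\Lambda_{jj}$ is the maximum of $|w_j|^2$ over unit vectors $w\in\ker V$, and Proposition~\ref{prop:key} applies.
In both cases,
\begin{equation}
1-\|v_j\|^2=\Lambda_{jj}<m^{-2}\qquad\text{for all }j\in[l].
\label{eq:long}
\end{equation}
Summing over $j$ gives $l-r<l/m^2$, or $(l-r)(m^2-1)<r$.
Both sides are integers, and so $l\leq r+s$.

Append $n-l$ zero columns to $V$.
As in Lemma~\ref{lem:contraction}, the resulting frame is the compression of a PM of $\cH$.
This PM is optimal and has $\Tr[P_j\Pi_\cS]=\|v_j\|^2$, so \eqref{eq:long} proves the first claim of Theorem~\ref{thm:upper}.
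Finally, \eqref{eq:trivial} gives $\Phi_n=\Phi_l\leq(1+s/r)\Phi_r$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

We give all $m$ systems the same random vertex of one of $L$ regular simplices.
With $L$ additional levels, every vertex can have its own outcome.
An aligned PM has $L$ fewer outcomes, and we show that it cannot make up for them.

\subsection{The state}

Put $\eta=m\sqrt{L/r}\leq1/6$.
Partition $[r+L]$ into blocks $I_1,\ldots,I_L$ whose sizes $N_1,\ldots,N_L$ differ by at most one.
Then $N_b\geq\lfloor r/L\rfloor+1>r/L$, and hence
\begin{equation}
m/\sqrt{N_b}\leq\eta\qquad\text{for all }b\in[L].
\label{eq:size}
\end{equation}
Let $e_1,\ldots,e_{r+L}$ be the standard basis of $\C^{r+L}$.
We identify $\cS$ with the subspace of vectors whose coordinates sum to zero on every block.
Set $v_i=\Pi_\cS e_i$ and
\[
\omega=\frac1Z\sum_{i=1}^{r+L}\proj{v_i}^{\otimes m},\qquad Z=\sum_{i=1}^{r+L}\|v_i\|^{2m}.
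\]
For $u\in\cS$ we have $Zf(u)=h(u)$, where $h(u)=\sum_i|\ip{e_i}{u}|^{2m}$.
Since $0<h(u)\leq1$ for unit vectors, $0<Z\Phi_r\leq r$.
For $i\in I_b$, we have $\ip{e_i}{v_i}=1-1/N_b$.
The standard basis and Bernoulli's inequality thus give
\begin{equation}
Z\Phi_n\geq Z\Phi_{r+L}\geq\sum_{b=1}^LN_b\Bigl(1-\frac1{N_b}\Bigr)^{2m}\geq\sum_{b=1}^L(N_b-2m).
\label{eq:framevalue}
\end{equation}

\subsection{Bounding aligned measurements}

For a unit vector $u$, let $x(u)=\max_i|\ip{e_i}{u}|$ and $d(u)=\sqrt{2-2x(u)}$.
Up to a phase, $d(u)$ is the distance from $u$ to the nearest $e_i$.
Define
\[
\psi(d)=\mathrm{e}^{-md^2}+d^4,\qquad d_0=(5m)^{-1/2}.
\]
We call $u$ \emph{localized} if $d(u)\leq d_0$.

\begin{lemma}
\label{lem:pointwise}
The function $\psi$ is concave and decreasing on $[0,d_0]$.
Every unit vector satisfies $h(u)\leq\psi(d(u))$.
If $u$ is not localized, then $h(u)\leq5/6$.
\end{lemma}
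\begin{proof}
We have $\psi'(0)=0$, and on $[0,d_0]$,
\[
\psi''(d)=(4m^2d^2-2m)\mathrm{e}^{-md^2}+12d^2\leq-\frac{6m}{5}\mathrm{e}^{-1/5}+\frac{12}{5m}<0,
\]
since $m\geq2$.
Write $x=x(u)$ and $d=d(u)$.
From $x=1-d^2/2\leq\mathrm{e}^{-d^2/2}$ and $1-x^2\leq d^2$ we obtain
\[
h(u)\leq x^{2m}+(1-x^2)^m\leq x^{2m}+(1-x^2)^2\leq\psi(d).
\]
Now let $d>d_0$.
If $x^2\leq1/2$, then $h(u)\leq x^{2m-2}\leq1/2$.
For $x^2\geq1/2$, the expression $x^{2m}+(1-x^2)^m$ increases with $x$.
Its value at $x=1-d_0^2/2$ is at most $\psi(d_0)\leq\mathrm{e}^{-1/5}+1/100<5/6$.
\end{proof}

Fix an ONB $u_1,\ldots,u_r$ of $\cS$.
For each localized $u_j$, choose its phase and an index $i(j)$ such that $\|u_j-e_{i(j)}\|=d(u_j)$.
The indices $i(j)$ are distinct, because $|\ip{e_{i(j)}}{u_j}|^2>1/2$ while $\sum_j|\ip{e_i}{u_j}|^2\leq1$ for every $i$.
Let $T_b$ be the set of $j$ for which $u_j$ is localized and $i(j)\in I_b$.
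Then $k_b=N_b-|T_b|$ is nonnegative.

\begin{lemma}
\label{lem:block}
For every $b\in[L]$,
\[
\sum_{j\in T_b}h(u_j)\leq N_b-2m-(1-\eta)(k_b-1)-(1-3\eta).
\]
\end{lemma}
\begin{proof}
We omit the index $b$, and put $t=|T|$ and $\kappa=\sqrt{k/N}$, so that $t=N(1-\kappa^2)$.
We first show that
\begin{equation}
\sum_{j\in T}h(u_j)\leq t-2m(1-\kappa)+\frac{2m^2+4}{N}.
\label{eq:block}
\end{equation}
If $t=0$, then $\kappa=1$ and this is clear.
Otherwise consider the unit vectors
\[
y=\frac1{\sqrt t}\sum_{j\in T}u_j\in\cS,\qquad z=\frac1{\sqrt t}\sum_{j\in T}e_{i(j)}.
\]
Since $\|\Pi_\cS z\|^2=1-t/N=\kappa^2$, we have $\|y-z\|^2\geq2(1-\kappa)$.
The triangle inequality gives $\|y-z\|\leq\sqrt t\,\bar d$, where $\bar d$ is the mean of $d(u_j)$ over $T$.
Hence $d_*\leq\bar d\leq d_0$, where
\[
d_*^2=\frac{2(1-\kappa)}{t}=\frac{2}{N(1+\kappa)}.
\]
By Lemma~\ref{lem:pointwise}, Jensen's inequality, and $\mathrm{e}^{-a}\leq1-a+a^2/2$ for $a\geq0$,
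\[
\sum_{j\in T}h(u_j)\leq t\psi(\bar d)\leq t\psi(d_*)\leq t-mtd_*^2+\Bigl(\frac{m^2}2+1\Bigr)td_*^4.
\]
As $td_*^2=2(1-\kappa)$ and $td_*^4\leq4/N$, this proves \eqref{eq:block}.

By \eqref{eq:size}, we have $2m\kappa\leq2\eta\sqrt k\leq\eta(k+1)$ and $(2m^2+4)/N\leq3\eta^2\leq\eta$.
The right-hand side of \eqref{eq:block} is therefore at most $N-k-2m+\eta(k+2)$, which is the stated bound.
\end{proof}

\noindent\emph{Proof (of Theorem~\ref{thm:lower}).}
The number of vectors $u_j$ that are not localized is $r-\sum_b(N_b-k_b)=\sum_b(k_b-1)$.
By Lemma~\ref{lem:pointwise}, each of them has $h(u_j)\leq5/6\leq1-\eta$.
Adding the bounds of Lemma~\ref{lem:block} gives
\[
\sum_{j=1}^rh(u_j)\leq\sum_{b=1}^L(N_b-2m)-(1-3\eta)L.
\]
The ONB was arbitrary, so \eqref{eq:framevalue} implies $Z\Phi_n-Z\Phi_r\geq(1-3\eta)L$.
Divide by $Z\Phi_r\leq r$, and note that $1-3\eta\geq1/2$. \qed

\section{Proof of Theorem~\ref{thm:product}}
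\label{sec:product}

Theorem~\ref{thm:upper} used only the diagonal term of \eqref{eq:key}.
For product states we bound a weighted average of the whole sum from below, and find that \eqref{eq:key} cannot hold.

\subsection{A trace inequality}

\begin{lemma}
\label{lem:trace}
Let $B_k,C_k:\C^l\to\cS$ be linear maps for $k\in[m]$.
Put $M=\sum_kB_k^\dagger C_k$ and $\varepsilon_k=\fnorm{B_k}^2\fnorm{C_k}^2-\fnorm{B_k^\dagger C_k}^2$.
Then
\[
|\Tr M|^2\leq2m\Bigl(\fnorm{M}^2+\sum_{k=1}^m\varepsilon_k\Bigr).
\]
\end{lemma}
\begin{proof}
Choose unit vectors $y_k$ with $\|C_ky_k\|=\opnorm{C_k}$, and let $E$ be the orthogonal projector onto their span.
Since $E$ has rank at most $m$, we have $|\Tr[ME]|\leq\sqrt m\,\fnorm{M}$.
Next, $\fnorm{C_kE}\geq\opnorm{C_k}$ and $\fnorm{B_k^\dagger C_k}\leq\fnorm{B_k}\opnorm{C_k}$. Therefore
\[
\bigl|\Tr[B_k^\dagger C_k(\id-E)]\bigr|^2
\leq\fnorm{B_k}^2\fnorm{C_k(\id-E)}^2
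\leq\fnorm{B_k}^2\bigl(\fnorm{C_k}^2-\opnorm{C_k}^2\bigr)\leq\varepsilon_k.
\]
Thus $|\Tr M|\leq\sqrt m\,\fnorm{M}+\sum_k\sqrt{\varepsilon_k}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proposition}
\label{prop:product}
Let $F(v)=R_1v\otimes\cdots\otimes R_mv$, where $R_1,\ldots,R_m$ are linear maps of $\cS$.
For all $v_1,\ldots,v_l\in\cS$ and all nonnegative weights $p_i,q_i$,
\begin{equation}
\sum_{i,j=1}^lp_iq_j\|F'(v_i)v_j\|^2\geq\frac m2\Bigl(\sum_{i=1}^l\sqrt{p_iq_i}\,\|F(v_i)\|\Bigr)^2.
\label{eq:product}
\end{equation}
\end{proposition}
\begin{proof}
Removing the indices with $F(v_i)=0$ leaves the right-hand side unchanged and does not increase the left-hand side.
We may thus assume that all $\xi_{ik}=R_kv_i$ are nonzero.
Put $c_{ijk}=\ip{\xi_{ik}}{\xi_{jk}}/\|\xi_{ik}\|^2$.
By the product rule,
\[
F'(v_i)v_j=\Bigl(\sum_kc_{ijk}\Bigr)F(v_i)+\sum_k\xi_{i1}\otimes\cdots\otimes(\xi_{jk}-c_{ijk}\xi_{ik})\otimes\cdots\otimes\xi_{im},
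\]
where the difference stands in position $k$.
This difference is orthogonal to $\xi_{ik}$, so the $m+1$ terms are pairwise orthogonal. Hence
\begin{equation}
\|F'(v_i)v_j\|^2=\|F(v_i)\|^2\Biggl(\Bigl|\sum_kc_{ijk}\Bigr|^2+\sum_k\Bigl(\frac{\|\xi_{jk}\|^2}{\|\xi_{ik}\|^2}-|c_{ijk}|^2\Bigr)\Biggr).
\label{eq:expand}
\end{equation}
Let $B_k$ have columns $\sqrt{p_i}\,\|F(v_i)\|\,\xi_{ik}/\|\xi_{ik}\|^2$, and let $C_k$ have columns $\sqrt{q_j}\,\xi_{jk}$.
Then $(B_k^\dagger C_k)_{ij}=\sqrt{p_iq_j}\,\|F(v_i)\|\,c_{ijk}$.
In the notation of Lemma~\ref{lem:trace}, identity \eqref{eq:expand} shows that the left-hand side of \eqref{eq:product} equals $\fnorm{M}^2+\sum_k\varepsilon_k$.
Since $c_{iik}=1$, we also have $\Tr M=m\sum_i\sqrt{p_iq_i}\,\|F(v_i)\|$.
The claim follows from that lemma.
\end{proof}

\subsection{Ruling out an additional outcome}

Write $\omega=\sum_{a=1}^T\rho_{a1}\otimes\cdots\otimes\rho_{am}$ with $T\leq m/2$, where the mixing weights have been absorbed into the positive semidefinite factors.
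In Section~\ref{sec:contraction} we may choose $W$ so that
\[
F(v)=\bigoplus_{a=1}^TF_a(v),\qquad F_a(v)=\rho_{a1}^{1/2}v\otimes\cdots\otimes\rho_{am}^{1/2}v.
\]
Suppose that $\Phi_l>\Phi_{l-1}$ for some $l>r$.
Take a maximizing contraction $V:\C^l\to\cS$ and a unit vector $w\in\ker V$.
By Proposition~\ref{prop:key}, we can define $p_i=|w_i|^2$ and $q_j=p_j/f(v_j)$.
Multiply \eqref{eq:key} by $q_j$ and sum over $j$.
Applying Proposition~\ref{prop:product} to each $F_a$, we obtain
\begin{align*}
1>\sum_{a=1}^T\sum_{i,j}p_iq_j\|F_a'(v_i)v_j\|^2
&\geq\frac m2\sum_{a=1}^T\Bigl(\sum_ip_i\frac{\|F_a(v_i)\|}{\|F(v_i)\|}\Bigr)^2\\
&\geq\frac m{2T}\Bigl(\sum_ip_i\frac{\sum_a\|F_a(v_i)\|}{\|F(v_i)\|}\Bigr)^2\geq\frac m{2T}\geq1.
\end{align*}
The second line uses the Cauchy--Schwarz inequality and $\sum_a\|F_a(v)\|\geq\|F(v)\|$.
This contradiction shows that $\Phi_l=\Phi_{l-1}$ for every $l>r$. \qed

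\section{Proof of Theorem~\ref{thm:separate}}
\label{sec:separate}

\subsection{Deleting an outcome from every measurement}

The proof of Lemma~\ref{lem:contraction}, applied to one system at a time, shows that $\Psi_l$ is the maximum of
\[
\sum_{i=1}^l\|g_i\|^2,\qquad g_i=W(v_i^1\otimes\cdots\otimes v_i^m),
\]
over contractions $V^1,\ldots,V^m:\C^l\to\cS$ with columns $v_i^k$.
Hence \eqref{eq:trivial} also holds for $\Psi$.
Let $l\geq r$ be least with $\Psi_l=\Psi_n$.
It suffices to show that $m(l-r)<l$, since then $\Psi_n\leq(l/r)\Psi_r\leq\frac m{m-1}\Psi_r$.
We may assume $l>r$.

Fix a maximizer and an index $j\in[l]$.
As $\Psi_{l-1}<\Psi_l$, we have $g_j\neq0$, and so $v_j^k\neq0$ for all $k$.
Let $\Lambda^k$ be the orthogonal projector onto $\ker V^k\neq\{0\}$.
Choose a unit vector $w^k\in\ker V^k$ with $w_j^k=(\Lambda^k_{jj})^{1/2}$.

For $i,i'\in[l]$, let $g^k_{ii'}$ be obtained from $g_i$ by replacing the factor $v_i^k$ with $v_{i'}^k$.
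Put $N^k_{ii'}=\ip{g_i}{g^k_{ii'}}$.
Varying only $V^k$ in the proof of Lemma~\ref{lem:stationary} shows that $N^k$ is Hermitian.
Moreover, $N^kw^k=0$ and $N^k_{jj}=\|g_j\|^2$.
Apply Lemma~\ref{lem:feedback} to every pair $(V^k,w^k)$ with the same $\zeta$, and set
\[
G(\zeta)=\bigoplus_{i\neq j}W\bigl(v_i^1(\zeta)\otimes\cdots\otimes v_i^m(\zeta)\bigr).
\]
Then $\|G(\zeta)\|^2\leq\Psi_{l-1}<\|G(0)\|^2+\|g_j\|^2$ on the closed unit disc, and
\[
\ip{G(0)}{G'(0)}=\sum_{k=1}^m\sum_{i\neq j}\overline{w_i^k}N^k_{ij}=-\|g_j\|^2\sum_{k=1}^m(\Lambda^k_{jj})^{1/2}.
\]
Lemma~\ref{lem:pick} gives $\sum_k\Lambda^k_{jj}\leq\sum_k(\Lambda^k_{jj})^{1/2}<1$.
Summing over $j$ and using $\Tr\Lambda^k\geq l-r$ yields $m(l-r)<l$.

\subsection{A state built from trines}

The example lets different systems use their additional level on different outcomes.
A \emph{trine} consists of three unit vectors in $\C^2$ with pairwise inner products $-1/2$.
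Their projectors sum to $\frac32\id$.

Let $r=3m-1$.
For each $k\in[m]$, choose an orthogonal decomposition $\cS=\bigoplus_{b=1}^m\cS^k_b$ with $\dim\cS^k_k=2$ and $\dim\cS^k_b=3$ for $b\neq k$.
Let $\phi^k_{b1},\phi^k_{b2},\phi^k_{b3}\in\cS^k_b$ be a trine if $b=k$, and an ONB of $\cS^k_b$ otherwise.
Define
\[
\omega=\frac1{3m}\sum_{b=1}^m\sum_{a=1}^3\bigotimes_{k=1}^m\proj{\phi^k_{ba}}.
\]
After the trine is scaled by $\sqrt{2/3}$, the vectors $\phi^k_{ba}$ form a Parseval frame for each $k$, indexed by the pairs $(b,a)$.
These frames show that $3m\Psi_{3m}\geq2m$.

Now let $(u^k_j)_{j\in[r]}$, for $k\in[m]$, be ONBs of $\cS$ that attain $\Psi_r$.
Let $p^k_{jb}$ be the squared norm of the component of $u^k_j$ in $\cS^k_b$, and put
\[
y_{jb}=\max_a|\ip{\phi^b_{ba}}{u^b_j}|^2\leq p^b_{jb},\qquad\pi_{jb}=\prod_{k\neq b}p^k_{jb}.
\]
Then
\begin{equation}
3m\Psi_r=\sum_{j,b,a}\prod_{k}|\ip{\phi^k_{ba}}{u^k_j}|^2\leq\sum_{j,b}y_{jb}\pi_{jb}.
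\label{eq:trinevalue}
\end{equation}
For every $b$ we have
\begin{equation}
\sum_jy_{jb}\leq2,\qquad\text{and}\qquad y_{jb}+y_{j'b}\leq1+\frac{\sqrt3}2\quad\text{for }j\neq j'.
\label{eq:trine}
\end{equation}
The first bound holds because $\sum_jp^b_{jb}=\dim\cS^b_b$.
The second is Helstrom's bound \cite{helstrom}: for unit vectors $\phi,\phi'$ and orthonormal $u,u'$,
\[
|\ip{\phi}{u}|^2+|\ip{\phi'}{u'}|^2\leq1+\langle u|\bigl(\proj{\phi}-\proj{\phi'}\bigr)|u\rangle\leq1+\sqrt{1-|\ip{\phi}{\phi'}|^2}.
\]

Suppose that $m\geq3$.
For fixed $j$, take independent random variables $\beta_k$ with $\mathbb{P}[\beta_k=b]=p^k_{jb}$.
Then $\pi_{jb}$ is the probability that $\beta_k=b$ for all $k\neq b$.
Since $m\geq3$, these events are disjoint, and so $\sum_b\pi_{jb}\leq1$.
Thus \eqref{eq:trinevalue} is at most $\sum_j\max_by_{jb}$.
Assign each $j$ to a maximizing $b$.
There are only $3m-1$ indices, so some $b$ receives at most two.
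By \eqref{eq:trine}, $3m\Psi_r\leq2m-(1-\sqrt3/2)$, and therefore
\[
\frac{\Psi_{3m}}{\Psi_r}\geq1+\frac{2-\sqrt3}{4m}\geq1+\frac1{15m}.
\]

If $m=2$, then $\pi_{j1}\leq1-y_{j2}$ and $\pi_{j2}\leq1-y_{j1}$.
Hence \eqref{eq:trinevalue} is at most $\sum_j(y_{j1}+y_{j2}-2y_{j1}y_{j2})$.
For this to reach $4$, the vectors $(y_{j1})_j$ and $(y_{j2})_j$ must each sum to $2$ and have disjoint supports.
By \eqref{eq:trine}, each support would then contain at least three indices, which is impossible for $r=5$.
Thus $6\Psi_5<4\leq6\Psi_6$. \qed

\section{Open questions}

We have not determined the exact value of $\sup_{n\geq r}K^{(m)}_{n,r}$ for any $m\geq2$.
The least $r$ for which $K^{(m)}_{n,r}>1$ for some $n$ lies between $m^2$ and $36m^2$, and we do not know where in this range it falls.
There is a wider gap for the amount of correlation.
A mixture needs more than $m/2$ product states to benefit from empty levels under a common PM, and $36m^2+1$ suffice.
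The order of the least such number remains open.

\end{document}
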